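# Routing Permutations with Local Computation in Partitioned Optical Passive Stars Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how much local computation can speed up off-line permutation routing in a POPS network with $g$ groups of $d$ processors. If all cycles of the permutation have length $r\ge2$ and lie inside groups, then every protocol needs $(2r-1)d/(rg+r-1)$ slots. XOR relaying attains this number when $r(rg+r-1)$ divides $d$, and for $g\ge2$ it beats the lower bound that Mei and Rizzi proved for packet forwarding. On derangements in which each group sends to $o(g)$ groups, with $d/g\to\infty$, the largest speed-up over forwarding is $4/3$. On arbitrary permutations, as first the routing time and then $g$ grow, it lies between $11/8$ and $12/7$, and it is at most $3/2$ if no nontrivial cycle lies inside a group.

## 1. Introduction

A Partitioned Optical Passive Stars network $\mathrm{POPS}(d,g)$ has $n=dg$ processors, divided into $g$ groups of size $d$. Every ordered pair of groups $a,b$, including $a=b$, is joined by a coupler, which we write $a\to b$. Time is divided into *slots*. In one slot a processor may compute, write one word on any of the couplers leaving its group, and read one of the couplers entering it. A coupler accepts one word per slot, and any number of processors in the receiving group may read that word.

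Mei and Rizzi [7] proved that $2\lceil d/g\rceil$ slots suffice for every permutation. They also gave nearly matching lower bounds for permutations that map groups onto groups, by counting the hops that packets must make. This count treats a packet as an object to be carried unchanged. The processors of the model can compute, however, and its couplers broadcast, so one word can serve several destinations.

We study how far this improves their results. Each cycle of the permutation contained in a single group allows one transmission to be saved. We prove a lower bound, valid for arbitrary computations, which shows that essentially nothing else can be saved when each group sends to few groups. We then use this bound to limit the speed-up on every permutation, and construct dense permutations on which further gains appear.

## 2. Definition of the Problem and Related Work

Processor $i$ holds a packet $p_i$, and processor $\pi(i)$ must learn it. Packets and words are bit strings of one common, arbitrary length. A *protocol* for $\pi$ fixes in advance who writes on each coupler and who reads it, in every slot. A word may be any function of its sender's packet and of the words that the sender read in earlier slots. Memory is unlimited, and the outcome must be correct for all packet contents.

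Let $T(\pi)$ be the least number of slots of a protocol for $\pi$. Let $F(\pi)$ be the same minimum over *forwarding* protocols, which only pass on copies of packets. The *speed-up* on $\pi$ is $F(\pi)/T(\pi)$.

Let $D_{ab}$ be the number of packets going from group $a$ to group $b$, fixed points excluded. Since $\pi$ is a permutation,
$$n_a:=\sum_bD_{ab}=\sum_bD_{ba}.$$
An *inner cycle* is a cycle of $\pi$ of length at least two whose processors all belong to one group. Let $z_a$ be the number of inner cycles in group $a$, and let $z=\sum_a z_a$. Thus $2z_a\le D_{aa}\le n_a$. A *derangement* is a permutation without fixed points. We call $\pi$ *$k$-sparse* if every row of $D$ has at most $k$ nonzero entries.

The hop count can be stated as follows. A *length function* is a nonnegative function $\ell$ on the couplers such that $\ell(a,b)\le\ell(a,m)+\ell(m,b)$ for all $a,b,m$, distinct or not. A packet forwarded from $a$ to $b$ travels a total length of at least $\ell(a,b)$, which gives the next fact.

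**Fact 1.** *Every length function satisfies $F(\pi)\sum_{a,b}\ell(a,b)\ge\sum_{a,b}D_{ab}\,\ell(a,b)$.*

Take $\ell=2$ where $D_{ab}>0$ and $\ell=1$ elsewhere. Together with the routing of [7], this gives, for every $k$-sparse derangement,
$$\frac{2d}{g+k}\le F(\pi)\le2\lceil d/g\rceil. \tag{1}$$
For $k=1$, the left inequality is Proposition 3 of [7] before rounding.

Particular permutations, including the moves of a hypercube, were routed earlier in [3, 10, 11]. The on-line problem is treated in [8]. We know of no earlier study of coded permutation routing in POPS networks. The upper bound in (1) holds for all permutations, so the obvious bound $T(\pi)\ge d/g$ limits the asymptotic speed-up on derangements to 2.

Our protocols use known codes: the XOR relay for a two-way exchange [12], and the index code for a cycle [1]. The former has also been proposed for passive optical access networks [9].

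In networks of point-to-point links, coding can beat routing by an unbounded factor, even when the links are undirected [14]. Results showing that it saves nothing between terminals two hops apart go back to [4, 5] and to [13, Corollary 1]; see also [6]. We take from [15] the idea of splitting the entropy of a word into a part that is new to the whole network and a part that is useful to its receiver. We therefore claim no novelty for the two-hop bound on traffic between distinct groups. Our contributions are its extension to broadcast couplers and traffic inside groups, the resulting optimal slot counts, and the bounds on the speed-up for arbitrary permutations.

## 3. Routing with Local Computation in the POPS Network

Consider first a $\mathrm{POPS}(8,4)$ in which each group consists of four pairs of processors, and each pair must swap its packets. By (1), forwarding needs at least $16/5$ slots, hence four.

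Three slots are enough. Each group assigns its four pairs to four different relay groups. In the first two slots, the packets $x,y$ of a pair travel to one processor of its relay group, a different processor for each pair. In the third slot this processor returns $x\oplus y$. Both members of the pair read that word, and each cancels its own packet.

The same idea applies to longer cycles.

**Fact 2.** *Let an inner cycle hold the packets $x_1,\dots,x_r$. A processor of the cycle that reads the $r-1$ words $x_1\oplus x_2,\dots,x_1\oplus x_r$ can recover all $r$ packets.*

### 3.1 Local Computation: Saving One Word per Cycle

**Theorem 1.** *Let $d\ge g$, and let every group contain at least $z_0$ inner cycles of $\pi$. Then*
$$T(\pi)\le\frac{2d-z_0}{g}+3\left\lceil\sqrt{d/g}\,\right\rceil+2.$$

*Proof.* Put $L=\lceil\sqrt{d/g}\,\rceil$, and call an inner cycle *short* if its length is at most $L$. Suppose that group $a$ has $z'_a$ short cycles, holding $s_a$ packets. Then $z'_a\ge z_0-d/L$.

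We assign a relay group to every packet. In each group, sort the short cycles by decreasing length and deal them out to the $g$ relays in turn. Apart from its first one, every cycle that a relay receives is no longer than the average of the $g$ consecutive cycles ending with it. Hence the cycles that group $a$ gives to one relay hold at most $L+s_a/g$ packets. By the same argument, Fact 2 encodes them in at most $L+(s_a-z'_a)/g$ words.

The other packets form a bipartite multigraph between source groups and destination groups, in which both copies of $a$ have degree $d-s_a$. Split each vertex into as few vertices of degree at most $g$ as possible. By König's theorem the resulting graph has a proper edge-coloring with $g$ colors. Use the color of a packet as its relay. Each color appears at most $\lceil(d-s_a)/g\rceil$ times at either copy of $a$.

In the first phase every packet goes to its relay. The $a$-th processor of group $m$ reads the coupler $a\to m$ throughout, and we call it a *helper*. This phase takes at most $d/g+L+1$ slots.

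In the second phase the helpers send the encoded short cycles, and the other packets, to their destination groups. Each helper has at most
$$\Delta=\frac{d-z_0+d/L}{g}+L+1$$
words to send, and each coupler must carry at most $\Delta$ words. König's theorem, applied to the multigraph between helpers and couplers, schedules these words in at most $\Delta$ slots. Every destination reads just one coupler, the one from its relay. Since $d/(gL)\le L$, the bound follows. ∎

### 3.2 Local Computation: the Lower Bound

The next theorem replaces the hop count. One may think of $u_{ab}$ as the amount of information that makes its first hop on $a\to b$.

**Theorem 2.** *If $\pi$ has a protocol with $t$ slots, then there are real numbers $0\le u_{ab}\le t$ such that*
$$\sum_bu_{ab}=n_a\quad\text{for every } a, \tag{2}$$
$$\sum_a\max(D_{ab},u_{ab})\le gt+z_b\quad\text{for every } b. \tag{3}$$

*Proof.* Set the packets of the fixed points to zero, and let the others be independent and uniform. Measure entropy in words. Write $P_a$ for the packets of group $a$, and $P_{-a}$ for all other packets.

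List the transmissions $Y=(Y_1,Y_2,\dots)$ in order of slots, with one entry for each use of a coupler. Put $h_j=H(Y_j\mid Y_{<j})\le1$. Let $u_{ab}$ be the sum of $h_j$ over the transmissions on $a\to b$.

Each word is a function of one packet and of earlier words. An event $Y_{<j}=y$ is therefore an intersection of conditions on single packets, and the packets remain independent given this event. Consequently,
$$H(Y_j\mid Y_{<j},P_{-a})=\begin{cases}h_j&\text{if $Y_j$ is sent from group $a$,}\\0&\text{otherwise.}\end{cases} \tag{4}$$

Suppose $\pi(i)\ne i$. Given $Y$, the packet $p_i$ is independent of $p_{\pi(i)}$. It is also a function of $p_{\pi(i)}$, because processor $\pi(i)$ decodes it. Thus $Y$ determines every packet. Hence $n_a=H(P_a\mid P_{-a})=H(Y\mid P_{-a})$, and (2) follows from the chain rule and (4).

Now fix a group $b$ and a set $S$ of groups. Let $R$ consist of the packets going from the groups of $S$ to $b$. Let $E$ be the list of words on the $g$ couplers entering $b$. Define the side information $Q$ as follows.

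- If $b\notin S$, then $Q=P_b$.
- If $b\in S$, then $Q$ consists of the packets that leave group $b$ and of one packet from each inner cycle of $b$.

In both cases $Q$ and $E$ determine $P_b$. Indeed, if $\pi(i)$ is in group $b$, then $E$ and $p_{\pi(i)}$ determine $p_i$. Starting from any non-fixed processor of $b$, follow $\pi$ inside $b$ until a processor whose packet is in $Q$ is reached, and then decode backwards.

It follows that $Q$ and $E$ determine $R$. Writing $E_{<j}$ for the entries of $E$ that precede $Y_j$, we get
$$\sum_{a\in S}D_{ab}-z_b\;\le\;H(R\mid Q)\;=\sum_{Y_j\text{ enters }b}I(R;Y_j\mid Q,E_{<j}). \tag{5}$$

Every term on the right is at most 1. We claim that it is at most $1-h_j$ if $Y_j$ comes from a group $a\notin S$. If $a=b$, then $Q$ and $E_{<j}$ determine $Y_j$, so the term is zero. If $a\ne b$, then $Q$ and $R$ are functions of $P_{-a}$, and (4) gives
$$I(R;Y_j\mid Q,E_{<j})\le1-H(Y_j\mid R,Q,E_{<j})\le1-H(Y_j\mid Y_{<j},P_{-a})=1-h_j.$$

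Therefore
$$\sum_{a\in S}D_{ab}-z_b\le gt-\sum_{a\notin S}u_{ab}.$$
The choice $S=\{a: D_{ab}>u_{ab}\}$ gives (3). ∎

### 3.3 Optimality

When all cycles are inner and have the same length, the bound can be made exact.

**Theorem 3.** *Let every cycle of $\pi$ be an inner cycle of length $r\ge2$. Then*
$$T(\pi)\ge\frac{(2r-1)\,d}{rg+r-1},$$
*with equality if $r(rg+r-1)$ divides $d$. Moreover, $T(\pi)\le(2r-1)\lceil d/(rg)\rceil$ whenever $d\ge g$.*

*Proof.* Let $t=T(\pi)$, and number the packets of each cycle from $1$ to $r$. For each $i$, apply (5) with $S=\{b\}$ and with $Q$ consisting of the packets of $b$ numbered $i$. A word on $b\to b$ contributes zero to (5) when its sender's packet is in $Q$. This happens for one of the $r$ values of $i$. Averaging over $i$ gives
$$\left(1-\tfrac1r\right)d\le\left(1-\tfrac1r\right)t+\sum_{a\ne b}(t-u_{ab}).$$
By (2), the off-diagonal entries of $u$ add up to at least $n-gt$. Summing over $b$ yields $(2-\frac1r)n\le gt\,(g+1-\frac1r)$, which is the lower bound.

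For the upper bounds we use rounds of $2r-1$ slots. In a round, each group gives one cycle to each of its relays. The packets reach a helper in the first $r$ slots, and the words of Fact 2 return in the other $r-1$. A relay uses a different helper for each group that it serves. A processor can act both as a helper and as a member of a relayed cycle, since one role writes while the other reads. If $d\ge g$, all $g$ groups can be relays, and $\lceil d/(rg)\rceil$ rounds suffice.

Finally, let $d=mr(rg+r-1)$, so that each group has $mr(g-1)+m(2r-1)$ cycles. Each group uses the other $g-1$ groups as relays for $mr$ rounds, with helpers chosen among the members of relayed cycles. During these $mr(2r-1)$ slots, the coupler $a\to a$ delivers the remaining $mr(2r-1)$ packets of group $a$ directly. This meets the lower bound. ∎

**Remark 1.** In the hypercube simulation of [10], a move along any of the $\log_2d$ lowest dimensions consists of inner cycles of length two. For $d\ge2g$, such a move takes $3d/(2g)$ slots instead of $2d/g$, and no protocol uses fewer than $3d/(2g+1)$. Unlike the routing of [7], ours needs processors that store more than one packet.

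**Theorem 4.** *Every $k$-sparse derangement satisfies*
$$T(\pi)\ge\frac{2n-z}{g(g+k)}\ge\frac{3d}{2(g+k)}.$$
*Suppose that $k=o(g)$ and $d/g\to\infty$. Then the speed-up is at most $4/3+o(1)$, and this is attained. If, moreover, $z_a=(\gamma+o(1))d$ uniformly in $a$, then $T(\pi)=(2-\gamma+o(1))\,d/g$.*

*Proof.* Let $t=T(\pi)$. We have $\max(D_{ab},u_{ab})=D_{ab}+u_{ab}-\min(D_{ab},u_{ab})$. The minimum is at most $t$, and it vanishes for all but $gk$ pairs. Summing (3) over $b$ and using (2), we obtain $2n-gkt\le g^2t+z$. The second inequality holds because $z\le n/2$.

The remaining claims follow from (1) and Theorem 1. The value $4/3$ is attained at $\gamma=1/2$. ∎

In particular, under the same assumptions the routing of Mei and Rizzi is asymptotically optimal among all protocols whenever $z=o(n)$.

### 3.4 The Speed-Up on Arbitrary Permutations

For dense permutations the best forwarding protocol may use long routes, and (1) no longer determines its running time. We can still compare it with $T(\pi)$. Constants hidden in $O_g(\cdot)$ depend only on $g$.

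**Theorem 5.** *For $g\ge2$, every permutation $\pi$ satisfies*
$$F(\pi)\le\frac{12g}{7g-2}\,T(\pi)+O_g\!\left(\sqrt{T(\pi)}\right).$$
*If $\pi$ has no inner cycle, the factor $12g/(7g-2)$ can be replaced by $3/2$.*

We need a weighted form of Theorem 2.

**Fact 3.** *Let $\alpha_a,\beta_b\ge0$, and let $\max(\alpha_a,\beta_b)\le q_{ab}\le\alpha_a+\beta_b$ for all $a,b$. If $\pi$ has a protocol with $t$ slots, then*
$$\sum_{a,b}q_{ab}D_{ab}-\sum_b\beta_bz_b\le t\sum_{a,b}q_{ab}.$$

*Proof.* Fix $a,b$, omit the indices, and put $s=\alpha+\beta-q$. Then $0\le s\le\min(\alpha,\beta)$, and so
$$\beta\,(t-\max(D,u))\le(\beta-s)(t-D)+s(t-u),$$
$$\alpha\,(u-D)\le(\alpha-s)(t-D)+s(u-D).$$
The right sides add up to $q(t-D)$. By (2) and (3), the left sides, summed over all $a,b$, give at least $-\sum_b\beta_bz_b$. ∎

*Proof of Theorem 5.* We may assume that $t=T(\pi)\ge1$. A *route* is a simple path with at least one hop, or a simple cycle, in the complete digraph with loops on the groups. Distribute the demands $D_{ab}$ fractionally over the routes from $a$ to $b$, so as to minimize the largest load $\tau$ of a coupler.

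*From fractional routes to slots.* We first show that $F(\pi)\le\tau+O_g(\sqrt\tau+1)$, by standard pipelining (compare [2]). Let $N=O_g(1)$ be the number of routes. If $d<N$, send all packets directly, one per slot. Otherwise, reserve in every group one helper for each route, and round the amount on each route down. Only $O_g(1)$ packets start at a helper, end at a helper, or are left without a route. Deliver these directly, one per slot.

Divide the packets of each route into $B=\lceil\sqrt\tau\,\rceil$ nearly equal batches. Batch $i$ makes its $j$-th hop in phase $i+j-1$, and waits at the helpers of its route between hops. There are fewer than $B+g$ phases, and in each of them a coupler carries at most $\tau/B+N$ packets. Every processor writes on at most one coupler and reads at most one, so no other conflict arises. This proves the estimate, and it remains to bound $\tau/t$.

*A normalized length function.* By linear programming duality, followed by passing to shortest nonempty walks, there is a nonzero length function with $\sum D_{ab}\ell(a,b)\ge\tau\sum\ell(a,b)$. Adding $\varphi(b)-\varphi(a)$ to $\ell(a,b)$ preserves the triangle inequalities. It also preserves both sums, since corresponding rows and columns of $D$ have equal totals.

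Let $\varphi(a)$ be half of the average of row $a$ of $\ell$, minus half of the average of column $a$. After this change the two averages have a common value $\lambda_a$. Scale $\ell$ so that its entries, and hence the numbers $\lambda_a$, have average 1. Averaging triangle inequalities over their third point gives
$$|\lambda_a-\lambda_b|\le\ell(a,b)\le\lambda_a+\lambda_b. \tag{6}$$
In particular, $\ell$ is still nonnegative. Put
$$\Lambda=\sum_{a,b}D_{ab}\ell(a,b),\qquad A=\sum_a\lambda_an_a,\qquad Z=\sum_a\lambda_az_a,\qquad G=g^2t.$$
Then $\tau/t\le\Lambda/G$, and $\Lambda\le2A$ by (6).

*First estimate.* By (6), Fact 3 applies with $\alpha=\beta=\lambda$ and $q_{ab}=\frac12(\ell(a,b)+\lambda_a+\lambda_b)$. It gives
$$\tfrac12\Lambda+A-Z\le\tfrac32G. \tag{7}$$
If there is no inner cycle, then $Z=0$ and so $\Lambda\le\frac32G$. This proves the second claim of the theorem.

*Second estimate.* Let $\mu=\lambda_m$ be the least of the $\lambda_a$. Apply Fact 3 with $\alpha_a=\lambda_a+\frac12(\lambda_a-\mu)$ and $\beta_b=\mu$, taking $q_{ab}=\alpha_a$ for $a\ne b$ and $q_{aa}=\alpha_a+\mu$. The left side of Fact 3 is
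$$A+\sum_a\left(\tfrac12(\lambda_a-\mu)\,n_a+\mu\,(D_{aa}-z_a)\right).$$
This is at least $A+Z$, because $n_a\ge D_{aa}\ge2z_a$. Therefore
$$A+Z\le\left(\frac32-\frac\mu2+\frac\mu g\right)G. \tag{8}$$
Adding (7) and (8), and using $\Lambda\le2A$, we find
$$\frac\Lambda G\le2-\frac{g-2}{3g}\,\mu. \tag{9}$$

*Third estimate.* By (2) we have $n_a\le gt$. The triangle inequality through $m$ then gives
$$\Lambda\le\sum_an_a\,\bigl(\ell(a,m)+\ell(m,a)\bigr)\le2\mu G.$$
Substituting $\mu\ge\Lambda/(2G)$ in (9) yields $\Lambda/G\le12g/(7g-2)$, as required. ∎

Theorem 4 might suggest that $4/3$ is the right constant for all permutations. This is false.

**Proposition 1.** *Let $h\ge1$ and $m\ge4$. There is a derangement of $\mathrm{POPS}(3hm,\,2h+1)$ with*
$$T(\pi)\le2m+1\qquad\text{and}\qquad F(\pi)\ge\frac{h(11h+5)}{2(2h+1)(h+1)}\,m.$$
*The ratio of these bounds tends to $11/8$ as $h,m\to\infty$.*

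*Proof.* Number the groups modulo $g=2h+1$. Each group $a$ contains $hm$ swapping pairs, and sends $m$ packets to each of the groups $a-1,\dots,a-h$. Label the pairs of each group by $(i,j)$, where $1\le i\le h$ and $1\le j\le m$.

Pair $(i,j)$ of group $a$ sends its packets on $a\to a+i$ in slots $2j-1$ and $2j$. Their XOR returns on $a+i\to a$ in slot $2j+1$. The helper is a member of pair $(i,j+2)$ of group $a+i$, with the second index taken modulo $m$. Since $m\ge4$, it is otherwise idle in these three slots. The couplers $a+i\to a$ are free in the even slots, and they use these slots to deliver the remaining packets directly.

For forwarding, let $\ell(a,b)$ be the element of $\{1,\dots,g\}$ congruent to $b-a$ modulo $g$. A sum $\ell(a,c)+\ell(c,b)$ is positive and congruent to $\ell(a,b)$, so $\ell$ is a length function. The couplers leaving one group have total length $(2h+1)(h+1)$. The packets of one group must travel a total length of at least
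$$2hmg+m\sum_{i=1}^h(g-i)=\frac{mh(11h+5)}2.$$
Fact 1 completes the proof. ∎

Likewise, the factor $3/2$ in Theorem 5 cannot be replaced by 1.

**Proposition 2.** *For all large $m$ there is a permutation of $\mathrm{POPS}(19m,6)$ that moves every packet to another group and satisfies $T(\pi)\le5m+10$ and $F(\pi)\ge47m/9$.*

*Proof.* Arrange the groups in three layers $L_0,L_1,L_2$ of two groups each, with indices modulo 3. Between the two groups of a layer there are $9m$ swapping pairs. Each group also sends $5m$ packets to each group of the previous layer.

Give length 1 to couplers into the next layer, 2 to couplers into the previous layer, 3 to couplers between the two groups of a layer, and 0 to the couplers $a\to a$. As in Proposition 1, this is a length function. Fact 1 gives $9F(\pi)\ge27m+20m$.

In $5m$ slots, the couplers of lengths 2 and 3 deliver everything directly, except for $4m$ swaps in each layer. We carry out those swaps at the same time on the couplers of length 1.

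Divide time into periods of five slots. In each of the first $m$ periods, start one swap of $L_i$ for every $i$, every $v\in L_{i+1}$ and every $w\in L_{i+2}$. Its two packets go to a helper in $v$. In the next period their XOR goes to a helper in $w$. In the period after that, it is sent to both groups of $L_i$.

In one period, a coupler of length 1 carries at most two words of the first stage, one of the second and two of the third. Use slots 1 and 2 for the first stage, in opposite orders at the two source groups, so that the two packets of a swap arrive in different slots. Use slot 3 for the second stage, and slots 4 and 5 for the third.

Only a bounded number of processors are busy in any three consecutive periods. For large $m$, the helpers can therefore be chosen among idle processors. The protocol ends after $m+2$ periods. ∎

## 4. Conclusion

The lower bound of Mei and Rizzi for permutations that map groups onto groups can be beaten by using the local computation that the POPS model provides. When all cycles are inner and have a common length, Theorem 3 gives the exact number of slots, under a divisibility condition on $d$. For derangements in which each group sends to $o(g)$ groups, with $d/g\to\infty$, their routing can be shortened by a quarter and no more.

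For arbitrary permutations we have not determined the best constant. As first the routing time and then $g$ grow, the largest speed-up lies between $11/8$ and $12/7$. Without inner cycles, its supremum over $g$ lies between $47/45$ and $3/2$.

## References

[1] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory* 57, 2011.

[2] D. Bertsimas and D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. *J. Algorithms* 33, 1999.

[3] G. Gravenstreter and R. G. Melhem. Realizing common communication patterns in partitioned optical passive stars (POPS) networks. *IEEE Trans. Comput.* 47, 1998.

[4] N. J. A. Harvey, R. D. Kleinberg, and A. Rasala Lehman. On the capacity of information networks. *IEEE Trans. Inf. Theory* 52, 2006.

[5] K. Jain, V. V. Vazirani, and G. Yuval. On the capacity of multiple unicast sessions in undirected graphs. *IEEE Trans. Inf. Theory* 52, 2006.

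[6] S. Liu, L. Que, Z. Li, and B. Li. On the multiple-unicast conjecture: Beyond cut metrics. arXiv:2608.06070, 2026.

[7] A. Mei and R. Rizzi. Routing permutations in partitioned optical passive stars networks. arXiv:cs/0109027, 2001.

[8] A. Mei and R. Rizzi. Online permutation routing in partitioned optical passive star networks. arXiv:cs/0502093, 2005.

[9] K. Miller, T. Biermann, H. Woesner, and H. Karl. Network coding in passive optical networks. *Proc. NetCod*, 2010.

[10] S. Sahni. The partitioned optical passive stars network: Simulations and fundamental operations. *IEEE Trans. Parallel Distrib. Syst.* 11, 2000.

[11] S. Sahni. Matrix multiplication and data routing using a partitioned optical passive stars network. *IEEE Trans. Parallel Distrib. Syst.* 11, 2000.

[12] Y. Wu, P. A. Chou, and S.-Y. Kung. Information exchange in wireless networks with network coding and physical-layer broadcast. *Proc. CISS*, 2005.

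[13] X. Yin, Z. Li, Y. Liu, and X. Wang. A reduction approach to the multiple-unicast conjecture in network coding. *IEEE Trans. Inf. Theory* 64, 2018.

[14] X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

[15] A transcript inequality and a contraction bound for undirected multiple-unicast networks. arXiv:2612.30597, 2026.
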